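# Optimal $\mathcal H_\infty$ Control of Almost Periodic Piecewise Linear Systems with Short Switching Windows: When a Mode Sensor Has Exactly Zero Value

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an almost periodic piecewise linear system (APPLS), each switch occurs at an unknown time within a known window. This study asks how much disturbance rejection is lost because the controller, which measures the state exactly, does not see the switch. An algebraic learning test is introduced. If the optimal cost of a fully informed controller is quadratically bounded and the test is passed at its subgradients, then the loss is exactly zero for all windows shorter than a positive threshold. Norm-bounded modeling uncertainty is allowed, and the windows may fill the whole period. The test always holds when consecutive modes differ only in their state matrices and the difference is robustly nonsingular. In that case, short windows give equal optimal $\mathcal H_\infty$ levels, for a fixed weight on the initial state, with and without a mode sensor. Conversely, for systems without modeling uncertainty that are close to a periodic system with a stabilizing Riccati solution, strict failure of the test causes a loss proportional to the window length.

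## I. INTRODUCTION

A periodic piecewise linear system (PPLS) visits finitely many linear modes on a fixed schedule [1]. An almost periodic piecewise linear system (APPLS) keeps the order of the modes, but specifies only a window for each switching time [2]. Roll-to-roll (R2R) peeling of patterned materials is an example. The pattern determines the order, and the register tolerance determines the windows [3], [4].

Stability conditions for APPLSs were obtained in [2], [3]. Martin, Kim, Velasquez, Li, and Chen [4] then gave sufficient matrix inequalities for an exponentially weighted $\mathcal H_\infty$ bound. Their controller applies one compromise gain throughout each window, and they regard adaptation as unnecessary. However, timing uncertainty can reduce performance for two different reasons: the switch may occur at an unfavorable time, and the controller does not know when it occurs. A mode sensor would remove the second effect. Sufficient conditions cannot determine what such a sensor is worth, since this requires comparing two optimal costs.

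Related problems have been studied in other settings. Work on asynchronous switching bounds the effect of a lag in the controller's mode [5]. Blanchini [6] showed that parameter measurement does not help to stabilize a class of continuous-time systems with arbitrarily varying parameters. In that setting the present parameter says nothing about its future. In an APPLS, a completed switch cannot be undone, so the optimal cost and input do depend on the mode. Recent results on discrete-time switched systems address memory in stabilization [7] and upper bounds on the optimal cost [8]. Minimax adaptive control treats constant unknown parameters [9]–[11]. To the author's knowledge, none of these results gives equality of the optimal costs with and without observation of an uncertain switching time.

This study proves such an equality.

1. If the informed optimal cost is quadratically bounded, an algebraic test holds, and the windows are below a positive threshold, then state feedback matches every causal controller that sees the mode, the disturbance, and the modeling error (Theorem 1 and Corollary 1).
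2. Near a PPLS without modeling uncertainty, the test can be evaluated on the stabilizing solution of one periodic Riccati equation. Passing it on an invariant cone gives zero loss on that cone, and strict failure gives a first-order loss (Theorem 2).

The equality holds at positive window lengths and requires neither quadratic nor smooth optimal costs. It can hold when no controller with the structure used in [4] is even stabilizing.

Several tools are borrowed. Comparing the disturbance energies needed to explain the data is the cost-to-come idea [9], [10], and the resulting statistic is a form of Page's cumulative sum [12]. Averaging over hidden hypotheses is standard in games with asymmetric information [13]. The smoothing of the value function follows proximal aiming [14]. The central estimate, Lemma 4, is motivated by the joint time–state convexity in Hopf's formula [15]. The new step is to use that estimate to show that learning pays for the entire cost of hedging between two modes.

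**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $a^+=\max(a,0)$, and $\operatorname{sat}(a)=\min(a^+,1)$. Gradients $\nabla$ and convex subdifferentials $\partial$ are taken in the state.

## II. PROBLEM FORMULATION

### A. The uncertain APPLS model

In mode $i\in\{1,\dots,S\}$, the system is

$$\dot x=(A_i+F_i\Delta(t)G_i)x+B_iu+E_iw,\qquad z=C_ix+D_iu, \tag{1}$$

where $\Delta$ is measurable and $\|\Delta(t)\|\le1$. Each matrix $[C_i\ D_i]$ is assumed to have full column rank.

The modes are visited cyclically. The $k$th switch occurs at an arbitrary time $t_k\in[\underline t_k,\overline t_k]$. These windows satisfy $\overline t_k\le\underline t_{k+1}$ and repeat with period $T$ after $S$ switches. Their largest length is $h$. A *segment* is a window or a gap between windows. Within a window, the outgoing and incoming modes are relabeled $0$ and $1$.

A *scenario* on $[s,\infty)$ consists of $w\in L_2$, $\Delta$, and the mode signal. For $\gamma>0$, its cost is

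$$J=\int_s^\infty\ell\,dt,\qquad \ell=\|z\|^2-\gamma^2\|w\|^2. \tag{2}$$

If $J<\infty$, then $x,u\in L_2$, and hence $x(t)\to0$.

### B. Informed and mode-blind control structures

An *informed controller* is any map from scenarios to locally square-integrable inputs such that scenarios agreeing almost everywhere up to time $t$ give inputs agreeing almost everywhere up to time $t$.

A *mode-blind controller* is a causal map from continuous state paths to inputs, with access to the clock. For well-posedness, it is required to be piecewise Lipschitz in the following sense. Each path causally determines decision times, finitely many on each compact interval. At each decision time, the controller selects a law that is measurable and locally bounded in time, and locally Lipschitz in the past path in the supremum norm, locally uniformly in time. This includes the controllers of [4], linear dynamic controllers, and sampled-data controllers. The closed loop has a unique solution until $\int\|u\|^2$ diverges, in which case $J=\infty$.

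Let $V(s,x)$ and $V^b(s,x)$ be the infima of the worst-case cost from $x(s)=x$ over informed and mode-blind controllers, respectively. Then $0\le V\le V^b$.

**Definition 1:** Given $\rho>0$, the level $\gamma$ is *achievable* by informed control if

$$V(s,x)\le\rho\gamma^2\|x\|^2\quad\text{for all }s,x. \tag{3}$$

It is achievable by mode-blind control if (3) holds for $V^b$. The infima of the achievable levels are $\gamma_\rho$ and $\gamma^b_\rho$.

Thus (3) means that $\int\|z\|^2\le\gamma^2(\rho\|x(s)\|^2+\int\|w\|^2)+\eta$ can be guaranteed for every $\eta>0$. This is $\mathcal H_\infty$ performance with transients [16], with no exponential weight. The weight $\rho$ plays a role similar to the normalization $Q>I$ in [4, Eq. (9)].

## III. CONTROL DESIGN

### A. The learning test

For each mode, define

$$L_j(x,u,p)=p^T(A_jx+B_ju)+\|C_jx+D_ju\|^2+\frac{\|E_j^Tp\|^2}{4\gamma^2}+\|F_j^Tp\|\,\|G_jx\|. \tag{4}$$

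Maximizing over $w$ and $\Delta$ shows that, in mode $j$,

$$\ell+q^T\dot x\le L_j(x,u,q)\quad\text{for every }q. \tag{5}$$

Let $H_j(x,p)=\min_uL_j(x,u,p)$. The minimizer $u_j(x,p)$ is linear in $(x,p)$. For a given switch, put $\overline H=\max(H_0,H_1)$ and

$$\Gamma_\theta(x,p,u,r)=(1-\theta)L_0(x,u,p-\theta r)+\theta L_1(x,u,p+(1-\theta)r). \tag{6}$$

The number $\theta\in[0,1]$ weights the hypothesis that the switch has occurred. The vector $r\in\mathbb R^n$ is a multiplier for the constraint that both hypotheses explain the same state velocity.

**Definition 2:** A switch *passes the learning test* at $(\gamma,x,p)$ if the strict inequality $\Gamma_\theta(x,p,u,r)<\overline H(x,p)$ can be satisfied

- (T1) for each $\theta\in(0,1)$, by some $u$ and $r$; and
- (T2) for each of the inputs $u_0(x,p)$ and $u_1(x,p)$, by some $\theta\in(0,1)$ and $r$.

**Proposition 1:** Suppose the two modes share $B$, $C$, and $D$. The test is passed whenever the two sets

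$$\mathcal V_j=\Big\{(A_j+F_j\Delta G_j)x+\tfrac1{2\gamma^2}E_jE_j^Tp:\ \|\Delta\|\le1\Big\},\qquad j=0,1,$$

are disjoint.

**Proof:** Here $u_0=u_1$. At this input, (4) gives

$$\Gamma_\theta\le(1-\theta)H_0+\theta H_1+\theta(1-\theta)\Big[\max_{v\in\mathcal V_1}r^Tv-\min_{v\in\mathcal V_0}r^Tv+O(\|r\|^2)\Big].$$

The sets are compact and convex, so a small separating vector $r$ makes the bracket negative. □

### B. Exact performance without a mode sensor

**Theorem 1:** Fix $M>0$. For $i=1,\dots,S$, let $\mathcal K_i$ be a compact set of triples $(\gamma,x,p)$, with $\gamma>0$ and $\|x\|=1$, at which switch $i$ passes the test. There is $h_0>0$, depending only on these sets, $M$, and the mode matrices, with the following property. Suppose that

- $h\le h_0$;
- $V(s,x)\le M\|x\|^2$ for all $s,x$; and
- $(\gamma,x,p)\in\mathcal K_i$ for every $i$, every unit vector $x$, and every $p\in\partial V(\overline t_i,x)$.

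Then

$$V^b(s,x)=V(s,x)\quad\text{for all }s,x.$$

**Proof:** See Appendix, where $V$ is also shown to be convex in $x$.

For the following class, the hypothesis on subgradients is automatic.

**Corollary 1:** Suppose $B,C,D,E$ are mode-independent and, at every switch,

$$(A_1+F_1\Delta_1G_1)-(A_0+F_0\Delta_0G_0)$$

is nonsingular for all $\|\Delta_0\|,\|\Delta_1\|\le1$. Fix $\rho>0$ and $0<\gamma'<\gamma''$. There is $h_0>0$ such that, for every schedule with $h\le h_0$, a level in $[\gamma',\gamma'']$ is achievable by mode-blind control if and only if it is achievable by informed control. In particular, $\gamma^b_\rho=\gamma_\rho$ whenever $\gamma_\rho\in[\gamma',\gamma'')$.

**Proof:** By Proposition 1, the test is passed whenever $x\ne0$. Take $M=\rho\gamma''^2$ and $\mathcal K_i=[\gamma',\gamma'']\times\{\|x\|=1\}\times\{\|p\|\le2M\}$. If (3) holds, Lemma 2(i) in the Appendix verifies the last hypothesis of Theorem 1. Equality of the infima follows because achievability is monotone in $\gamma$. □

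**Remark 1:** The threshold does not involve the period or the lengths of the gaps. For a rapidly repeating pattern, the windows may occupy all of the time, so the effect of timing uncertainty need not be small.

Next, let $F_i=0$ and fix $\gamma$. Fix strictly increasing, periodically repeating nominal switching times $t_k^0$, and consider windows containing them. Let $i(t)$ be the nominal mode. The standard $\mathcal H_\infty$ Riccati equation [17] of the nominal PPLS is

$$x^T\dot Px+H_{i(t)}(x,2Px)=0\quad\text{for all }x. \tag{7}$$

Put $K(t)x=u_{i(t)}(x,2Px)$ and $\mathcal A=A_{i(t)}+B_{i(t)}K+\gamma^{-2}E_{i(t)}E_{i(t)}^TP$. Let $\Psi(t,s)$ be the transition matrix of this worst-case closed loop.

**Theorem 2:** Let $F_i=0$, and suppose (7) has a continuous $T$-periodic solution $P\ge0$ for which $\mathcal A$ is exponentially stable. Then, for some $c$ and all sufficiently small $h$,

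$$x^TP(s)x\le V(s,x)\le V^b(s,x)\le x^TP(s)x+ch\|x\|^2. \tag{8}$$

*(a) Zero loss.* Fix $s\notin\{t_k^0\}$. Let $\mathcal C$ be a closed cone, not necessarily convex and possibly $\mathbb R^n$, such that $\Psi(s+T,s)$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$. Suppose that, for every $x\in\mathcal C\setminus\{0\}$ and $t_k^0\in(s,s+T)$, switch $k$ passes the test at $(\gamma,\xi,2P(t_k^0)\xi)$, where $\xi=\Psi(t_k^0,s)x$. Then $V^b(s,\cdot)=V(s,\cdot)$ on $\mathcal C$ for all sufficiently small $h$.

*(b) First-order loss.* Suppose switch $k$ *strictly fails* the test in the following sense. The range of $[A_1-A_0\ \ B_1-B_0]$ lies in that of $[E_0\ \ E_1]$. Moreover, for some unit vector $x$, some $\theta\in(0,1)$, and $p=2P(t_k^0)x$, the function $u\mapsto\inf_r\Gamma_\theta(x,p,u,r)$ is strictly convex with minimum $\overline H(x,p)+\beta$, where $\beta>0$. Then, as $h\to0$,

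$$V^b(\underline t_k,x)-V(\underline t_k,x)\ge(\beta-o(1))(\overline t_k-\underline t_k). \tag{9}$$

**Proof:** See Appendix.

### C. Controller synthesis

In a window, write $V_0=V$, and let $V_1$ be the informed value restricted to scenarios in which the switch has already occurred. Then $V_1\le V_0$, with equality at the end of the window. In a gap, both indices refer to the active mode and $V_0=V_1=V$. Define the Moreau envelopes

$$V_j^\varepsilon(t,x)=\min_y\Big\{V_j(t,y)+\frac{\|x-y\|^2}{2\varepsilon}\Big\}. \tag{10}$$

Let $\theta_*$ and $R$ be the constants in Lemma 1 of the Appendix. Given a scalar statistic $m\ge0$, set

$$\begin{aligned}\kappa&=\operatorname{sat}\frac{\theta_*(m-\varepsilon)-V_0^\varepsilon+V_1^\varepsilon}{\varepsilon},\\ \theta&=(1-\theta_*)\operatorname{sat}(m/\varepsilon)+\theta_*\kappa,\\ p&=(1-\kappa)\nabla V_0^\varepsilon+\kappa\nabla V_1^\varepsilon.\end{aligned} \tag{11}$$

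**Algorithm 1: Mode-Blind Control with Cost at Most $V+\eta$**

**Step 1.** Start a new phase at the initial time, at each segment boundary, and whenever $\|x\|$ reaches one plus twice its value at the start of the current phase. In phase $l=1,2,\dots$, choose $\varepsilon$ so that the $O(\sqrt\varepsilon)$ error in the proof of Theorem 1 is at most $2^{-l}\eta$.

**Step 2.** Make a decision at the start of each phase, and whenever $(x,p,\theta)$ has moved by $\varepsilon$ since the last decision.

**Step 3.** In a gap, set $m=0$ and choose $u=u_0(x,p)$. In a window, choose $(u,r)$ to minimize $\Gamma_\theta(x,p,u,r)$ subject to $\|u\|,\|r\|\le R\|x\|$, and compute

$$g=L_1(x,u,p+(1-\theta)r)-L_0(x,u,p-\theta r).$$

Hold $u,r,g$ until the next decision.

**Step 4.** In a window entered at time $t'$, use

$$Y(t)=\int_{t'}^t(g\,dt-r^Tdx),\qquad m(t)=Y(t)-\min_{[t',t]}Y. \tag{12}$$

**Remark 2:** Since $r$ is piecewise constant, (12) requires no differentiation of the state. The algorithm does require the informed values, and its updates become faster as $\eta\to0$. No claim is made about computational cost or measurement noise.

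## IV. CASE STUDIES

### A. R2R dry transfer

In the model of [4], the input matrix depends only on roller radii and inertias, and the output weights are the same in all modes. Proposition 1 therefore applies. For the model with $F_i=0$, a switch passes the test at $(\gamma,\xi,2P\xi)$ whenever

$$\big[A_1-A_0+\gamma^{-2}(E_1E_1^T-E_0E_0^T)P\big]\xi\ne0.$$

This says that the nominal worst-case trajectory has a corner at the switch.

The matrices in brackets need not be nonsingular. Suppose $\Psi(s+T,s)$ has an invariant splitting $X_d\oplus X_s$, with $X_d\neq\{0\}$ and all eigenvalues on $X_d$ larger in modulus than those on $X_s$. Suppose also that every nonzero trajectory from $X_d$ has a corner at every switch. In adapted norms, a thin cone $\{\|x_s\|\le a\|x_d\|\}$ then satisfies Theorem 2(a).

Now take any $x\notin X_s$ whose trajectory has a corner at every switch. Its iterates enter the interior of that cone. Adjoining thin cones around the finitely many earlier iterates, chosen in reverse order, gives an admissible cone containing $x$. The excluded states lie in countably many proper subspaces. Hence, for almost every initial state, a mode sensor has zero value below some positive register tolerance. The hypotheses have not been evaluated for the particular testbed of [4].

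### B. An actuator that reverses direction

Consider the two-mode system

$$\dot x=ax\pm u+w,\qquad z=(x,u)^T.$$

An informed controller can cancel the sign. Thus $V=Px^2$ for every schedule, with $P=1/(\sqrt{a^2+1-\gamma^{-2}}-a)$. This is valid for $a=1$, $\gamma>1$, and for $a=-1$, $\gamma>1/\sqrt2$. For the switch from $+$ to $-$,

$$\inf_r\Gamma_\theta-\overline H=\frac{p^2}4+(1-2\theta)pu+\big(1-4\gamma^2\theta(1-\theta)\big)u^2.$$

Its discriminant in $u$ is $4\theta(1-\theta)(\gamma^2-1)p^2$, and its value at $u_0=-p/2$ is $p^2\theta(1-\gamma^2(1-\theta))$. By symmetry, both switches pass the test when $\gamma>1$ and $p\ne0$. When $\gamma<1$, the choice $\theta=1/2$ gives strict failure with $\beta=P^2$.

For $a=-1$ and short windows, the sensor is therefore worth exactly zero when $\gamma>1$, and has a value of first order in the window length when $1/\sqrt2<\gamma<1$.

For $a=1$, let the windows fill the period. No law $u=K(t)x$ is stabilizing: in each window, switching at one of the two endpoints makes $\int\pm K\,dt\ge0$. This excludes every controller with the structure in [4]. Nevertheless, for each $\gamma>1$ and sufficiently short windows, Theorem 1 gives $V^b=Px^2$.

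## V. CONCLUSION

For APPLSs with a quadratically bounded informed cost, short windows, and switches that pass the learning test, the entire cost of timing uncertainty comes from when the switches occur. None of it comes from failing to observe them. Near a regular PPLS, strict failure of the test gives the sensor a first-order value.

The largest admissible window length and the borderline cases of the test remain open. The threshold also depends on the bound $M$. The results therefore do not settle the optimal level for zero initial conditions when the informed cost becomes unbounded as that level is approached.

## APPENDIX

Through the proof of Theorem 1, assume $V\le M\|x\|^2$. The letter $c$ denotes positive constants depending only on the mode matrices, $M$, and a compact range of $\gamma$. The window length is taken small in terms of these constants. The end of the current window is $\overline t$. Define

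$$\Gamma^*_\theta(x,p)=\min\{\Gamma_\theta(x,p,u,r):\|u\|,\|r\|\le R\|x\|\}.$$

This function and the $H_j$ are locally Lipschitz and homogeneous of degree two in $(x,p)$.

**Lemma 1:** Let the test be passed on a compact set $\mathcal K$ of triples with $\|x\|=1$. There are $\delta,R>0$ and $\theta_*\in(0,1/2)$ such that, on a neighborhood of $\mathcal K$ and for $\nu\in[0,1]$,

$$\begin{aligned}\Gamma^*_\theta&\le\overline H-\delta\qquad(\theta_*\le\theta\le1-\theta_*),\\ \Gamma^*_{\nu\theta_*}&\le(1-\nu)H_0+\nu(\overline H-\delta),\\ \Gamma^*_{1-\nu\theta_*}&\le(1-\nu)H_1+\nu(\overline H-\delta).\end{aligned} \tag{13}$$

**Proof:** For $\theta\in(0,1)$, put $\tilde r=(1-\theta)r/(1-\nu\theta)$. Then $\|\tilde r\|\le\|r\|$, and convexity of $L_0$ in its last argument gives

$$\Gamma_{\nu\theta}(x,p,u,\tilde r)\le(1-\nu)L_0(x,u,p)+\nu\Gamma_\theta(x,p,u,r). \tag{14}$$

The strict inequality in (T2) for $u_0$ persists near each point of $\mathcal K$. By (14), it also persists when $\theta$ is decreased to any positive value. A finite cover therefore gives a common $\theta_*$, a common margin, and a bound on $r$. Applying (14) again gives the second line of (13). The third is symmetric, and $\theta_*$ can be decreased to serve both. The first follows from (T1) and a finite cover of $\mathcal K\times[\theta_*,1-\theta_*]$. □

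Call $(a,p)$ a *lower differential* of $V_j$ at $(t,x)$, with $t$ interior to a segment, if

$$V_j(t',y)\ge V_j(t,x)+a(t'-t)+p^T(y-x)-o(|t'-t|+\|y-x\|).$$

**Lemma 2:** Let $t$ and $t+\tau$ lie in one segment, with $\tau>0$.

(i) $V_j(t,\cdot)$ is convex and homogeneous of degree two. Its subgradients at $x$ satisfy $\|p\|\le2M\|x\|$.

(ii) Suppose $\|p\|\le2M\|x\|$, $N\ge1$, $N\tau\le1/c$, and $V_j(t+\tau,y)\ge b+p^T(y-x)-N\|y-x\|^2$ for all $y$. Then

$$V_j(t,x)\ge b+\tau H_j(x,p)-cN\tau^2\|x\|^2.$$

(iii) $|V_j(t+\tau,x)-V_j(t,x)|\le c\tau\|x\|^2$.

(iv) Every lower differential satisfies $a+H_j(x,p)\le0$.

**Proof:** Two elementary operations are used. After a fixed initial part of a scenario, the remainder of a controller is an informed controller. Also, any control law can be followed by a nearly optimal informed controller for the state reached.

(i) For a fixed scenario, $J$ is convex in the initial state and input. Convex combinations of informed controllers are informed, which proves convexity. Scaling $(x,u,w)$ by any nonzero real number proves homogeneity. Thus $\sqrt{V_j}$ is a seminorm bounded by $\sqrt M\|x\|$, and the subgradient bound follows.

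(ii) On $[t,t+\tau)$, keep mode $j$ active and use the constant $w$ and $\Delta$ that give equality in (5) at $(x,p)$. Let $\xi$ be the trajectory and $U$ the $L_2$ norm of $u-u_j(x,p)$ on this interval. Then

$$e:=\max\|\xi-x\|\le c(\tau\|x\|+\sqrt\tau\,U),$$

$$\ell+p^T\dot\xi\ge H_j(x,p)+\|D_j(u-u_j(x,p))\|^2-ce(\|x\|+\|u\|).$$

Consequently,

$$\int_t^{t+\tau}\ell+V_j(t+\tau,\xi(t+\tau))\ge b+\tau H_j+U^2/c-cN(\tau^2\|x\|^2+\tau U^2).$$

The terms in $U^2$ have a nonnegative sum when $N\tau$ is small.

(iii) By subdivision, it suffices to treat small $\tau$. One direction follows from (ii) with $p\in\partial V_j(t+\tau,x)$. For the other, apply $u=0$ until $t+\tau$. Then $e\le c(\tau\|x\|+\sqrt\tau\|w\|_{L_2})$, with the norm taken on this interval. By (i), the running cost plus the terminal value is at most

$$V_j(t+\tau,x)+c\tau\|x\|^2+c\sqrt\tau\|x\|\|w\|_{L_2}-(\gamma^2-c\tau)\|w\|_{L_2}^2.$$

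Maximizing over $\|w\|_{L_2}$ proves the claim.

(iv) The case $x=0$ is trivial, so take $\|x\|=1$. Note that $p\in\partial V_j(t,x)$. Given $\eta>0$, use $V_j\ge0$ and $\|y-x\|\le\tau+\|y-x\|^2/\tau$. For small $\tau$, these give the minorant in (ii) with $b=V_j(t,x)+(a-2\eta)\tau$ and $N=N_\eta+\eta/\tau$, where $N_\eta$ is independent of $\tau$. Apply (ii), divide by $\tau$, and let $\tau\to0$ and then $\eta\to0$. □

The envelope $V_j^\varepsilon$ is homogeneous of degree two. Its gradient $p_j$ is Lipschitz in $x$ and jointly continuous. The minimizer in (10) is $y_j=x-\varepsilon p_j$, with $\|y_j\|\le\|x\|$ and $p_j\in\partial V_j(t,y_j)$. It follows that $V_j^\varepsilon$ satisfies Lemma 2(iii), and that

$$0\le V_j-V_j^\varepsilon\le2M^2\varepsilon\|x\|^2.$$

Suppose $a_j=\partial_tV_j^\varepsilon(t,x)$ exists. The inequality

$$V_j(t',y)\ge V_j^\varepsilon(t',x+y-y_j)-\|x-y_j\|^2/(2\varepsilon)$$

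is an equality at $(t,y_j)$. Hence $(a_j,p_j)$ is a lower differential of $V_j$ there, and Lemma 2(iv) gives

$$a_j+H_j(x,p_j)\le c\varepsilon\|x\|^2. \tag{15}$$

The following chain rule is also used. Let $\Phi$ be locally Lipschitz with continuous state gradient, and let $x(t)$ be absolutely continuous. Wherever $x(t)$ and $\Phi(t,x(t))$ are differentiable, $\partial_t\Phi$ exists at $(t,x(t))$ and $\frac d{dt}\Phi=\partial_t\Phi+\nabla\Phi^T\dot x$.

**Lemma 3:** On a final subinterval of a window, let $\Phi_0\ge\Phi_1$ be locally Lipschitz, with continuous state gradients that are uniformly Lipschitz in $x$. Suppose $\Phi_1(\overline t,\cdot)\ge V(\overline t,\cdot)$, and $\partial_t\Phi_j+H_j(x,\nabla\Phi_j)\le0$ wherever the time derivative exists. Then $V_j\le\Phi_j$.

**Proof:** In mode $j$, apply $u_j(x,\nabla\Phi_j)$. By (5), $\int\ell+\Phi_j$ is nonincreasing, and it cannot increase at the switch. From $\overline t$ onward, use a nearly optimal informed controller. □

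The next lemma states that a tangent plane to $V_j$ remains almost below the value function all the way to the end of the window.

**Lemma 4:** Let $(a,p)$ be a lower differential of $V_j$ at $(t,x)$ in a window, and let $\tau=\overline t-t$. For every $y$,

$$V(\overline t,y)\ge V_j(t,x)+a\tau+p^T(y-x)-c\big(\|y-x\|^2+\tau^2\|x\|^2\big). \tag{16}$$

**Proof:** Shift time so that $\overline t=0$. Fix $y$ and $\mu\in(0,1/2)$. Put

$$\lambda=1-\mu,\qquad \xi'=(\xi-\mu y)/\lambda,\qquad Q(\xi)=\|\xi-y\|^2+N^2\tau^2\|y\|^2,$$

where $N\ge1$ is chosen below and $h\le1/N$. For $s\in[\lambda t,0]$ and $i=0,1$, define

$$\Phi_i(s,\xi)=\lambda V_i^\varepsilon(s/\lambda,\xi')+\mu V(0,y)+\mu(1-s/\tau)Q(\xi).$$

Both $\xi-\xi'$ and the gradient of the last term are bounded by $4\mu\|\xi-y\|$. Thus (15) gives

$$\partial_s\Phi_i+H_i(\xi,\nabla\Phi_i)\le c\varepsilon\|\xi'\|^2+c\mu\|\xi-y\|(\|\xi\|+\|y\|)-\mu Q/\tau,$$

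with $c$ independent of $N$. Since $N\tau\le1$,

$$\|\xi-y\|(\|\xi\|+\|y\|)\le\|\xi-y\|^2+2\|\xi-y\|\|y\|\le2Q/(N\tau).$$

Choose $N\ge4c$. Since $\|\xi'\|^2\le cQ/\tau^2$, the differential inequality of Lemma 3 holds for all sufficiently small $\varepsilon$.

At $s=0$, convexity gives $\lambda V(0,\xi')+\mu V(0,y)\ge V(0,\xi)$, and $\mu Q$ absorbs the smoothing error for small $\varepsilon$. Also $\Phi_0\ge\Phi_1$. Lemma 3, evaluated at $(\lambda t,\lambda x+\mu y)$, now gives

$$V_j(t+\mu\tau,x+\mu(y-x))\le(1-\mu)V_j(t,x)+\mu V(0,y)+2\mu Q(x).$$

Subtract $V_j(t,x)$, divide by $\mu$, and let $\mu\to0$. This proves (16). □

**Lemma 5:** In a window, let $\|x\|=1$ and $\tau=\overline t-t\ge\sqrt\varepsilon$, and suppose both derivatives $a_j$ in (15) exist. For $\kappa\in[0,1]$, put $(a_\kappa,p_\kappa)=(1-\kappa)(a_0,p_0)+\kappa(a_1,p_1)$.

(i) The pair $(x,p_\kappa)$ is within $c\sqrt\tau$ of the graph of $\partial V(\overline t,\cdot)$ over the unit sphere.

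(ii) Suppose (13) holds at $(x,p_\kappa)$ and $c\sqrt h\le\delta$. If either $\kappa=0$ and $0\le\theta\le1-\theta_*$, or $\theta=1-(1-\kappa)\theta_*$, then

$$a_\kappa+\Gamma^*_\theta(x,p_\kappa)\le c\varepsilon. \tag{17}$$

**Proof:** Apply Lemma 4 at $(t,y_j)$. Since $\|y_j-x\|\le c\varepsilon\le c\tau^2$, the base point can be replaced by $x$. Averaging the two inequalities gives

$$V(\overline t,y)\ge(1-\kappa)V_0(t,x)+\kappa V_1(t,x)+a_\kappa\tau+p_\kappa^T(y-x)-c(\|y-x\|^2+\tau^2). \tag{18}$$

(i) By Lemma 2(iii), the right side is at least $V(\overline t,x)+p_\kappa^T(y-x)-c(\|y-x\|^2+\tau)$. With this $c$, let $y^*$ minimize $V(\overline t,y)-p_\kappa^Ty+2c\|y-x\|^2$. Comparison with $y=x$ gives $\|y^*-x\|^2\le\tau$. Moreover, $p_\kappa-4c(y^*-x)\in\partial V(\overline t,y^*)$. Normalizing proves (i).

(ii) Let $d=(V_0(t,x)-V_1(t,x))/\tau\ge0$ and $\nu=1-\kappa$. Both $V_0$ and $V_1$ equal $V$ at $\overline t$. Lemma 2(ii) can therefore be applied to (18) for each mode, giving

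$$a_\kappa+H_0(x,p_\kappa)\le\kappa d+c\tau,\qquad a_\kappa+H_1(x,p_\kappa)\le-\nu d+c\tau. \tag{19}$$

In particular, $a_\kappa+\overline H\le\kappa d+c\tau$. If $\kappa=0$ and $\theta\le1-\theta_*$, this bound, (15), and the first two lines of (13) prove (17).

For the other case, the error in the second inequality of (19) must be made to vanish with $\nu$. Set

$$\varphi(\nu)=a_{1-\nu}+H_1(x,p_{1-\nu})+\nu d.$$

Then $\varphi(0)\le c\varepsilon$ and $\varphi\le c\tau$ on $[0,1]$. The function $H_1$ is a quadratic polynomial in $p$ plus a convex function, so $\varphi(\nu)+c\nu^2$ is convex. Interpolate between $0$ and $\sqrt\tau$ when $\nu\le\sqrt\tau$, and use $\varphi\le c\tau$ otherwise. In both cases,

$$\varphi(\nu)\le c\varepsilon+c\nu\sqrt\tau.$$

The third line of (13) now yields

$$\begin{aligned}a_\kappa+\Gamma^*_\theta&\le\kappa(a_\kappa+H_1)+\nu(a_\kappa+\overline H-\delta)\\&\le\kappa(c\varepsilon+c\nu\sqrt\tau-\nu d)+\nu(\kappa d+c\tau-\delta).\end{aligned}$$

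The terms in $d$ cancel, and $\delta$ absorbs the terms in $\tau$. □

**Proof of Theorem 1:** Take common constants in Lemma 1 for the sets $\mathcal K_i$. Choose $h_0$ so that the preceding lemmas apply, $c\sqrt{h_0}\le\delta$, and the distance in Lemma 5(i) stays within the neighborhoods in Lemma 1.

First, Algorithm 1 is an admissible mode-blind controller. On a compact interval, a continuous state path produces finitely many phases. Within a phase, $x,u,r,g$ are bounded. Between decisions, the change of $m$ is bounded by a constant times the sum of the elapsed time and the oscillation of $x$. Uniform continuity then bounds the time between decisions from below.

In the rest of this proof, $O(\cdot)$ may depend on the state bound of the phase and on the segment length, but not on $\varepsilon$ or the scenario. In a window, define

$$W=V_0+(1-\theta_*)m+(\theta_*m-V_0+V_1)^+.$$

Then $W=V$ when the window is entered, and $W=V+m$ at its end. With $\psi(v)=\int_{-\infty}^v\operatorname{sat}(v'/\varepsilon)\,dv'$, put

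$$W^\varepsilon=V_0^\varepsilon+(1-\theta_*)\psi(m)+\psi\big(\theta_*(m-\varepsilon)-V_0^\varepsilon+V_1^\varepsilon\big).$$

This differs from $W$ by $O(\varepsilon)$. By (11), its derivatives in $t,x,m$ are $a_\kappa$, $p=p_\kappa$, and $\theta$.

Since $V_0^\varepsilon\ge V_1^\varepsilon$, the inequality $\kappa>0$ forces $m>\varepsilon$. Thus $(\kappa,\theta)$ always satisfies one of the alternatives in Lemma 5(ii), and $\theta=0$ when $m=0$. Also $\dot m\ge\dot Y$ almost everywhere, with equality where $m>0$. Writing $q=p-\theta r$, it follows that

$$\dot W^\varepsilon=a_\kappa+p^T\dot x+\theta(g-r^T\dot x)=a_\kappa+q^T\dot x+\theta g.$$

By Step 2 and local Lipschitz continuity, the held values satisfy

$$g=L_1(x,u,q+r)-L_0(x,u,q)+O(\varepsilon),\qquad \Gamma_\theta(x,p,u,r)\le\Gamma^*_\theta(x,p)+O(\varepsilon).$$

Use (5) with $q$ before the true switching time $t_k$, and with $q+r$ after it. A switch preceding the initial time is treated as occurring at that time. This gives

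$$\ell\le L_0(x,u,q)-q^T\dot x+\mathbf 1_{\{t\ge t_k\}}\dot m+O(\varepsilon).$$

Adding $\dot W^\varepsilon$ eliminates $\dot x$:

$$\ell+\dot W^\varepsilon-\mathbf 1_{\{t\ge t_k\}}\dot m\le a_\kappa+\Gamma^*_\theta(x,p)+O(\varepsilon).$$

By Lemma 5 and homogeneity, the right side is at most $O(\varepsilon)$, except during the last $\sqrt\varepsilon$ units of the window, where it is at most $O(1)$. Each phase therefore contributes an error $O(\sqrt\varepsilon)$, including the replacement of $W^\varepsilon$ by $W$ at its endpoints.

The $\dot m$ term integrates to $m(\overline t)-m(t_k)\le m(\overline t)$. Hence, over the window $[t',t'']$,

$$\int_{t'}^{t''}\ell\,dt+V(t'',x(t''))\le V(t',x(t'))+\sum_l2^{-l}\eta, \tag{20}$$

where the sum runs over its phases. In a gap, (20) follows directly from (5) and (15). Summing over segments and using $V\ge0$ gives $J\le V(s,x)+\eta$ in every scenario. Since $\eta$ is arbitrary, $V^b=V$. □

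**Proof of Theorem 2:** Constants may now also depend on the nominal solution and the cone, but not on $h$.

*The bounds (8).* Put $\tilde w=w-\gamma^{-2}E_{i(t)}^TPx$. When the nominal mode is active, completion of squares gives

$$\ell+\tfrac d{dt}x^TPx=\|D_{i(t)}(u-Kx)\|^2-\gamma^2\|\tilde w\|^2. \tag{21}$$

In any mode, the left side is at most $c(\|x\|^2+\|u\|^2)-\frac12\gamma^2\|\tilde w\|^2$.

For the lower bound, use the nominal switching times, and fix the open-loop disturbance generated by the worst-case closed loop. Let $u^*$ be the corresponding input. On inputs of finite cost, (21) shows that $J-x^TP(s)x$ is a homogeneous quadratic form in $u-u^*$. It is nonnegative because $J$ is convex in $u$.

For the upper bound, apply $u=Kx$. Let $\Pi>0$ be the periodic solution of $\dot\Pi+\mathcal A^T\Pi+\Pi\mathcal A=-I$. Put $\tilde P=P+\lambda\Pi+\omega(t)I$, with $0\le\lambda,\omega\le1$. Maximizing over $w$ gives

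$$\ell+\tfrac d{dt}x^T\tilde Px\le\begin{cases}(c_1+\dot\omega)\|x\|^2&\text{in windows},\\(-\lambda+\dot\omega+c\omega+c\lambda^2)\|x\|^2&\text{in gaps}.\end{cases}$$

Choose a periodic $\omega\ge0$ of size $O(h)$, with slope $-c_1$ in windows and slope $O(h)$ in gaps. Then take $\lambda$ to be a sufficiently large multiple of $h$. Both bounds are nonpositive for small $h$, proving (8).

Lemmas 2–5 now apply with $M$ independent of $h$. Using (8) in the subgradient inequality, at distance $\sqrt h\|x\|$ from $x$, also gives

$$\|p-2P(t)x\|\le c\sqrt h\|x\|\quad\text{for }p\in\partial V(t,x). \tag{22}$$

*Part (a).* The case $x=0$ follows from (8). Otherwise, apply Lemma 1 to the compact sets of normalized triples in the hypothesis. Write $x_k=x(s+kT)$. Run Algorithm 1, starting a new phase at each time $s+kT$ and taking $\varepsilon\le h\min(1,\|x_k\|)$ during that period, as long as

$$\|x(t)-\Psi(t,s+kT)x_k\|<\zeta\|x_k\|. \tag{23}$$

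At the first violation, change permanently to $u=Kx$.

Fix $\zeta>0$ small. By strict invariance, each period completed under (23) ends in $\mathcal C\setminus\{0\}$. By Lemma 5(i) and (22), for small $h$ the pairs at which Lemma 5(ii) is needed lie in the neighborhoods where (13) holds. Hence (20) holds for each completed period. If (23) is never violated, this proves the claim.

Suppose the first violation occurs at $t^*$ in period $k$, and measure all signals in units of $\|x_k\|$. On $[s+kT,t^*]$, the signals $x$ and $u$ are bounded, and (22) gives $\|u-Kx\|\le c\sqrt h$ in the gaps. Variation of constants gives $\zeta\le c(\sqrt h+\|\tilde w\|_{L_2})$ on this interval. Thus (21) and the bound following it imply

$$\int_{s+kT}^{t^*}\ell\,dt+x(t^*)^T\tilde P(t^*)x(t^*)\le x_k^TP(s)x_k+ch-\zeta^2/c.$$

For small $h$, the right side is at most $V(s,x_k)$ by (8). The left side bounds the entire cost from $s+kT$ onward. Adding the earlier periods gives $J\le V(s,x)+\eta$.

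*Part (b).* Write $[\underline t,\overline t]$ for the window, $\tau$ for its length, and $P=P(t_k^0)$. By the range condition and duality for strictly concave quadratic programs, $\hat\Gamma(\xi,p,u):=\inf_r\Gamma_\theta(\xi,p,u,r)$ equals the maximum of

$$p^Tv+(1-\theta)\big(\|C_0\xi+D_0u\|^2-\gamma^2\|w_0\|^2\big)+\theta\big(\|C_1\xi+D_1u\|^2-\gamma^2\|w_1\|^2\big)$$

subject to $v=A_j\xi+B_ju+E_jw_j$ for $j=0,1$. The maximizers $v,w_0,w_1$ are linear in $(\xi,p,u)$. Thus $\hat\Gamma$ is a quadratic form, and it is strictly convex in $u$.

Choose $p\in\partial V(\overline t,x)$. Connect any mode-blind controller of finite worst-case cost to $\dot\xi=v(\xi,p,u)$, with $\xi(\underline t)=x$. The resulting path arises in two scenarios: a switch at $\overline t$ with disturbance $w_0$, and a switch at $\underline t$ with disturbance $w_1$. The controller applies the same input in both.

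Let $U$ be the $L_2$ distance, over the elapsed interval, from $u$ to the minimizer of $\hat\Gamma(x,p,\cdot)$. As in Lemma 2(ii), $\|\xi-x\|\le c(\tau+\sqrt\tau U)$, and for small $h$,

$$\int_{\underline t}^t\hat\Gamma(\xi,p,u)\ge(t-\underline t)\min_u\hat\Gamma(x,p,u)+U^2/c-c\tau^2.$$

The left side is the $\theta$-average of the two running costs plus $p^T(\xi(t)-x)$. If $U$ diverged, the worst-case cost would be infinite, so the path exists on the whole window. Afterwards, a common continuation of the two scenarios forces a cost of at least $V(\overline t,\xi(\overline t))$, up to an arbitrarily small error. Convexity and (22) therefore give

$$V^b(\underline t,x)\ge V(\overline t,x)+\tau\big(\overline H(x,2Px)+\beta-o(1)\big). \tag{24}$$

For the informed value, fix $\eta\in(0,1)$, take $\varepsilon=h$, and set

$$\Phi_0(t,y)=\Phi_1(t,y)=V_0^\varepsilon(\overline t,y)+2M^2\varepsilon\|y\|^2+(\overline t-t)\big(\overline H(x,2Px)+\eta+N\|y-x\|^2\big).$$

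By (22), $\nabla\Phi_j=2Py+O((\sqrt h+Nh)(1+\|y\|))$. With $N=c/\eta$ and $h$ small,

$$\overline H(y,\nabla\Phi_j)\le\overline H(x,2Px)+\eta+N\|y-x\|^2\quad\text{for all }y.$$

Lemma 3 gives $V(\underline t,x)\le\Phi_0(\underline t,x)$. The same estimates hold for every $\varepsilon\in(0,h]$, so letting $\varepsilon\to0$ yields

$$V(\underline t,x)\le V(\overline t,x)+\tau\big(\overline H(x,2Px)+\eta\big).$$

Subtracting this from (24) proves (9). □
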